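# Convex approximations for mixed-integer recourse models that are uniform in the degree of risk aversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known error bounds for convex approximations of general mixed-integer recourse models with conditional value-at-risk grow like $1/\beta$ as the tail probability $\beta$ decreases. We determine when risk aversion really obstructs convex approximation. We assume complete recourse, an integer recourse matrix with $m\ge2$ rows, and nonnegative costs that are positive on the integer variables. The density of the right-hand side has homothetic, smooth, positively curved level sets, as for normal and Student distributions. The answer is arithmetic. Suppose that at each nonzero dual vertex the costs of the tight activities generate a dense subgroup of $\mathbb R$. Then the error of one convex approximation vanishes in two regimes: as $\beta\downarrow0$, for every such distribution with unbounded support, however light its tails; and as the dispersion grows, uniformly over all convex risk measures consistent with second-order stochastic dominance. If the condition fails, no convex approximation has either property for all these distributions. The condition holds for almost all positive cost vectors, and whenever each nonzero dual vertex has a tight continuous activity of positive cost. In both cases, for $m\ge3$ and normal distributions of scale $\sigma$, the error is $O(1/\sigma)$ uniformly over the risk measures.

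**Key words:** stochastic programming, mixed-integer recourse, conditional value-at-risk, convex approximations, lattice points

## 1 Introduction.

Corrective actions often come in indivisible units, such as an extra shift or truck. A planner who fears rare, large losses must then deal with both integrality and risk aversion. Integrality destroys convexity, but randomness tends to restore it by averaging out the rounding effects. A very risk-averse planner averages over very few outcomes. This paper asks how much convexity is left for such a planner.

We study the model $\min_{x}\{cx+Q_\rho(Tx)\}$ over a given first-stage feasible set, where
$$Q_\rho(z)=\rho[v(\omega-z)],\qquad v(s)=\min\{qy: Wy=s,\ y\in\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}\},\qquad z,s\in\mathbb R^m.$$
Here $\omega$ is a random vector and $\rho$ is a risk measure. We write $Q_\beta$ when $\rho$ is the conditional value-at-risk $\mathrm{CVaR}_\beta$, the mean of the worst fraction $\beta$ of outcomes.

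For risk-neutral models, convex approximation goes back to Klein Haneveld et al. (2006). Romeijnders et al. (2016) treat general mixed-integer recourse and bound the error by total variations of the density. Van der Laan and Romeijnders (2021) obtain such a bound for their generalized $\alpha$-approximations, which are designed for computation. Later work covers random costs (van Beesten and Romeijnders, 2022) and general approximation residuals (Kryeziu, 2026).

Our starting point is van Beesten (2017), who extends the total variation bound to CVaR; see also van Beesten and Romeijnders (2020). For a normal distribution of scale $\sigma$, that bound has order $1/(\beta\sigma)$. Van Beesten et al. (2024) extend it to law-invariant coherent risk measures, with a bound that depends on the measure. Van Beesten (2017) also finds one case in which the error vanishes as $\beta\downarrow0$: one-dimensional simple integer recourse with a fat-tailed distribution.

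We show that with two or more rows there is a second route to convexity, which needs no fat tails. It is governed by a number $g\ge0$ that we call the *cost span*. This is essentially the greatest common divisor of the costs in an optimal basis (Definition 3). For *rotund* distributions (Definition 2), and under assumptions (i)–(iii) below, we prove the following.

* If $g=0$, the generalized $\alpha$-approximation has an error bound that improves as $\beta$ decreases, and tends to zero if the support is unbounded. As the dispersion grows, its error tends to zero uniformly over the risk measures of Definition 1 (Theorem 1).
* For normal distributions and almost all $q>0$, this uniform error is $O(1/\sigma)$ if $m\ge3$, and $O(\sigma^{-\theta})$ for each $\theta<1$ if $m=2$ (Theorem 2). It is $O(1/\sigma)$ for all $m\ge2$ if every nonzero dual vertex has a tight continuous activity of positive cost (Corollary 1).
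* The condition $g=0$ is also necessary, whichever convex approximation is used (Theorem 3). The exponents in Corollary 1 are optimal over the class of rotund distributions (Proposition 3).

With one row, all tight costs are commensurable, which is why the one-dimensional case hides this effect.

Several ingredients are classical. The periodic structure of $v$ is due to Gomory (1969) and Romeijnders et al. (2016). Our estimate for caps adapts the lattice point method of Hlawka (1950) and Herz (1962), and its exponent is familiar from integer hulls of balls (Bárány and Larman, 1998). The role of $g$ parallels the distinction between lattice and non-lattice laws in Bahadur and Ranga Rao (1960).

Section 2 fixes the risk measures and distributions. Section 3 derives the general bound, and Section 4 sharpens it for normal distributions. Section 5 contains the converse results, and Section 6 is a discussion.

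The following assumptions are in force everywhere.

(i) $m\ge2$, the matrix $W$ is integer, and the recourse is complete.

(ii) $q\ge0$, $q_j>0$ for every integer variable $y_j$, and $v\not\equiv0$. Free continuous slack variables are allowed.

(iii) $\mathbb E|\omega|<\infty$, where $|\cdot|$ is the Euclidean norm.

From here on, $C$ and $c$ denote positive constants that may change from line to line. They may depend on $W$, $q$, the shape of the distribution and any exponents chosen. They never depend on $z$, $\beta$, $\rho$, or the location and scale of $\omega$.

## 2 Preliminaries: risk measures and distributions.

For an integrable cost $X$ and $\beta\in(0,1)$, put $\pi_X(\alpha)=\mathbb E(X-\alpha)^+$ and $\mathrm{VaR}_\beta[X]=\min\{t:\mathbb P\{X>t\}\le\beta\}$. Then
$$\mathrm{CVaR}_\beta[X]=\min_{\alpha\in\mathbb R}\{\alpha+\pi_X(\alpha)/\beta\}.\tag{1}$$
The minimum is attained at $\mathrm{VaR}_\beta[X]$, and at any $\alpha$ with $\mathbb P\{X>\alpha\}=\beta$ (Rockafellar and Uryasev, 2002).

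**Definition 1** Let $\mathcal R$ be the class of convex maps $\rho:L^1\to\mathbb R\cup\{+\infty\}$ such that $\rho[X+t]=\rho[X]+t$ for $t\in\mathbb R$, and $\rho[X]\le\rho[Y]$ whenever $\pi_X\le\pi_Y$.

The last condition is consistency with second-order stochastic dominance. The class contains the expectation, every CVaR and their convex combinations. On an atomless space it contains all lower semicontinuous law-invariant convex risk measures (Filipović and Svindland, 2012).

We only compare costs with a bounded difference. Their risks are finite or infinite together, and in the latter case we read the difference as zero.

**Lemma 1** *If $X,Y$ are integrable and $X-Y$ is bounded, then*
$$\sup_{\rho\in\mathcal R}|\rho[X]-\rho[Y]|=\sup_{0<\beta<1}|\mathrm{CVaR}_\beta[X]-\mathrm{CVaR}_\beta[Y]|.$$

**Proof.** Let $\delta$ be the right-hand side. Convex duality in (1) gives $\pi_X(\alpha)=\sup_\beta\beta(\mathrm{CVaR}_\beta[X]-\alpha)$. Hence $\pi_X\le\pi_{Y+\delta}$, so $\rho[X]\le\rho[Y]+\delta$. The same holds with $X$ and $Y$ interchanged. The reverse inequality holds because $\mathrm{CVaR}_\beta\in\mathcal R$. □

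A uniform error $\delta$ in the recourse function makes every optimal solution of the approximating model $2\delta$-optimal in the original one. We therefore only study recourse functions.

**Definition 2** Let $\Omega\subset\mathbb R^m$ be a convex body with $0$ in its interior, whose boundary is $C^\infty$ with positive Gaussian curvature. A random vector is *rotund* with shape $\Omega$ if it is distributed as $\mu+RU$, where $\mu\in\mathbb R^m$, $U$ is uniform on $\Omega$, and $R>0$ is integrable and independent of $U$.

By the layer-cake formula, this covers every density with finite mean whose upper level sets are dilates of $\mu+\Omega$ about $\mu$. Examples are the nondegenerate normal, symmetric Laplace and (integrable) Student distributions. The term is borrowed from Balkema and Embrechts (2007).

## 3 General mixed-integer models with rotund distributions.

We first take $\omega$ uniform on a large dilate of $\Omega$. High costs then occur only in a few disjoint caps of this body, and each cap can be analyzed separately. Conditioning on $R$ gives the general case.

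### 3.1 Periodicity of the value function and the cost span.

The set $P=\{\lambda:\lambda W\le q\}$ is a polytope containing $0$. Let $\lambda^1,\dots,\lambda^K$ be its vertices, and let $K_+$ index the nonzero ones. The LP-relaxation of $v$ is $v_{LP}(s)=\max_k\lambda^ks\ge0$. There is a $\gamma>0$ with $v_{LP}\le v\le v_{LP}+\gamma$ (Blair and Jeroslow, 1979; Cook et al., 1986).

If $v_{LP}(s)=0$, an optimal LP solution uses only columns of zero cost. These are continuous by (ii), so
$$v_{LP}(s)=0\ \Longrightarrow\ v(s)=0.\tag{2}$$
In particular $K_+\neq\emptyset$.

A column $w_j$ of $W$ is *tight* at $\lambda^k$ if $\lambda^kw_j=q_j$. Let $J_k$ index the tight columns. They span $\mathbb R^m$ and generate the normal cone $\Lambda^k$ of $P$ at $\lambda^k$. Put $\mathbb Y_j=\mathbb Z$ for integer variables and $\mathbb Y_j=\mathbb R$ for continuous ones.

**Definition 3** Let $G_k=\sum_{j\in J_k}\mathbb Y_jw_j$ and
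$$\psi^k(s)=\min\Big\{\sum_{j\notin J_k}(q_j-\lambda^kw_j)y_j:\ s-\sum_{j\notin J_k}w_jy_j\in G_k,\ \ 0\le y_j\in\mathbb Y_j\Big\}.$$
For $k\in K_+$, the group $\lambda^kG_k=\sum_{j\in J_k}\mathbb Y_jq_j$ either equals $g_k\mathbb Z$ for some $g_k>0$ or is dense in $\mathbb R$. In the dense case put $g_k=0$. The *cost span* is $g=\max_{k\in K_+}g_k$.

Thus $g_k=0$ exactly when a tight continuous column has positive cost, or two tight integer columns have an irrational cost ratio.

The next lemma is essentially Theorem 2.9 of Romeijnders et al. (2016). We include a proof because we need it for possibly degenerate vertices rather than for bases.

**Lemma 2** *(a) The groups $G_k$ are closed and contain a common lattice $L_0$ of rank $m$. The function $\psi^k$ is $G_k$-periodic and lower semicontinuous, and*
$$0\le\psi^k\le\gamma,\qquad v(s)\ge\lambda^ks+\psi^k(s),\qquad \operatorname{dist}(s,G_k)\le C\psi^k(s).$$
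*The set $\{\psi^k<\eta\}$ has nonempty interior for every $\eta>0$. If $\lambda^k=0$, then $\psi^k=0$.*

*(b) There is a $D\ge\gamma$ such that $v(s)=\lambda^ks+\psi^k(s)$ whenever $(\lambda^k-\lambda^l)s\ge D$ for all vertices $\lambda^l$ adjacent to $\lambda^k$.*

**Proof.** (a) The group $G_k$ is the sum of a rational subspace and a subgroup of $\mathbb Z^m$, so it is closed. It contains $\det(B)\mathbb Z^m$ for any basis $B$ of tight columns, which gives $L_0$.

Every feasible $y$ satisfies $qy=\lambda^ks+\sum_{j\notin J_k}(q_j-\lambda^kw_j)y_j$. Hence $v(s)\ge\lambda^ks+\psi^k(s)$. This gives $\psi^k\le\gamma$ on $\Lambda^k$, and then everywhere by periodicity.

The coefficients $q_j-\lambda^kw_j$, $j\notin J_k$, are positive. So the minimum defining $\psi^k$ is attained and lower semicontinuous, and the minimizer has norm at most $C\psi^k(s)$. This gives the distance bound.

By complete recourse the continuous columns span $\mathbb R^m$. On the cone they generate we have $\psi^k(s)\le C|s|$, so $\{\psi^k<\eta\}$ has nonempty interior. If $\lambda^k=0$, all tight columns are continuous and $G_k=\mathbb R^m$.

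(b) Let $W_J$ be the matrix of tight columns. Choose $M$ such that every vector in $\ker W_J$ is within $\ell_\infty$-distance $M$ of an integer vector in $\ker W_J$. Take a minimizer in $\psi^k(s)$ and put $t=s-\sum_{j\notin J_k}w_jy_j\in G_k$. Then $|t-s|\le C$.

The cone $\Lambda^k$ is defined by the inequalities $(\lambda^k-\lambda^l)s\ge0$ for adjacent $\lambda^l$. So for large $D$ we have $t-MW_J\mathbf 1\in\Lambda^k$, that is, $t=W_Jy'$ with $y'\ge M\mathbf 1$. Also $t=W_Jy''$ with $y''_j\in\mathbb Y_j$. Adding an integer kernel vector brings $y''$ within $M$ of $y'$, and so makes it nonnegative. We obtain a feasible solution of cost $\lambda^ks+\psi^k(s)$. □

### 3.2 Convex approximation of the recourse function.

**Definition 4** For $b\in\mathbb R^m$, put $v_b^k(s)=\lambda^ks+\psi^k(s+b)$ and $v_b=\max_kv_b^k$. Fix any $a\in\mathbb R^m$ and define
$$\tilde Q_\rho(z)=\rho\Big[\max_k\{\lambda^k(\omega-z)+\psi^k(\omega-a)\}\Big]=\rho[v_{z-a}(\omega-z)].$$

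The expression inside $\rho$ is the generalized $\alpha$-approximation of van der Laan and Romeijnders (2021). It is convex in $z$. Since $\rho$ is convex and monotone, $\tilde Q_\rho$ is convex. None of our bounds depends on $a$.

**Assumption 1** Either $g=0$, or $0$ is not a vertex of $P$.

The second alternative holds whenever $q>0$. We impose Assumption 1 for the rest of Section 3.

**Lemma 3** *There is a $D'\ge\gamma$ such that the identities*
$$(v(s)-\alpha)^+=\sum_{k\in K_+}(v_0^k(s)-\alpha)^+,\qquad (v_b(s)-\alpha)^+=\sum_{k\in K_+}(v_b^k(s)-\alpha)^+$$
*hold for all $b$ and all $\alpha\ge0$ in each of the following cases.*

*(a) $\lambda^ks\le\alpha-\gamma$ for all $k\in K_+$. In this case all terms vanish.*

*(b) At most one $k\in K_+$ satisfies $\lambda^ks>\alpha-D'$.*

**Proof.** The claims about $v_b$ follow from Lemma 2(a). In case (a), either $v_{LP}(s)\le\alpha-\gamma$ or $v_{LP}(s)=0$. Using (2), both give $v(s)\le\alpha$.

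In case (b) we may thus assume $\lambda^ks>\alpha-\gamma$ for one $k\in K_+$. Then $(\lambda^k-\lambda^l)s\ge D'-\gamma$ for all other $l\in K_+$. For large $D'$, Lemma 2(b) proves the claim, except when $0$ is a vertex adjacent to $\lambda^k$ and $-\gamma<\lambda^ks<D$.

In the exceptional case $g_k=0$ by Assumption 1. The columns tight along the edge $[0,\lambda^k]$ have zero cost and span the hyperplane $(\lambda^k)^\perp$. So $\lambda^k$ is a multiple of an integer vector, and all tight costs at $\lambda^k$ are commensurable. Therefore some tight continuous column $w^+$ has positive cost. It follows that $G_k=\mathbb R^m$ and $\psi^k=0$. As $0$ is a vertex, there is also a column $w^-$ of zero cost with $\lambda^kw^-<0$.

Write $s=s'+\tau w^\pm$ with $\lambda^ks'=0$ and $0\le\tau\le C$. For large $D'$ we have $v_{LP}(s')=0$, so $v(s')=0$ by (2). Hence $v(s)=(\lambda^ks)^+$, which proves the claim. □

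The *depth* of a cap $\{s:\lambda^ks>t\}$ of a convex body is the maximum of $(\lambda^ks-t)/|\lambda^k|$ over the body. Since $0\in P$, distinct nonzero vertices point in distinct directions, and so have distinct support points on $\Omega$. Fix $\kappa\in(0,1)$ so small that the corresponding caps of $\Omega$ of depth $\kappa$ are disjoint. Section 3.3 imposes two further upper limits on $\kappa$, depending only on $\Omega$, $W$ and $q$.

For a random vector $S$, we let $X,Y$ denote $v(S),v_b(S)$ *in either order*. We let $X^k,Y^k$ denote $v_0^k(S),v_b^k(S)$ in the same order. Then $Y^k\le Y$, and both $X$ and $Y$ lie in $[v_{LP}(S),v_{LP}(S)+\gamma]$.

**Lemma 4** *There are $r_0,C_1,\beta_1>0$ such that the following holds whenever $S$ is uniform on a translate of $r\Omega$, $r\ge r_0$, $b\in\mathbb R^m$ and $\alpha\ge0$.*

*(a) $|\pi_X(\alpha)-\pi_Y(\alpha)|\le C_1/r$, and $|\pi_{X^k}(\alpha)-\pi_{Y^k}(\alpha)|\le C_1/r$ for $k\in K_+$.*

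*(b) At least one of two cases occurs. In the* bulk case, *$\mathbb P\{v_{LP}(S)\ge\alpha+\gamma\}\ge\beta_1$. In the* tail case, *each cap $\{\lambda^ks>\alpha-\gamma\}$, $k\in K_+$, has depth at most $\kappa r$, and*
$$\pi_X=\sum_{k\in K_+}\pi_{X^k},\qquad\pi_Y=\sum_{k\in K_+}\pi_{Y^k}\qquad\text{on }[\alpha,\infty).$$

**Proof.** (a) This is the hyperslice argument of van Beesten (2017). Tile $\mathbb R^m$ by cells of $L_0$. Consider a cell inside the body whose distance to each hyperplane $\{\lambda^ks=\lambda^ls\}$, $k\ne l$, and $\{\lambda^ks=\alpha\}$, $k\in K_+$, exceeds a large constant. By Lemma 2, each integrand in question is either zero on this cell or equal to $\pm(\psi^k(s)-\psi^k(s+b))$ for a single $k$. Its integral over the cell vanishes.

The other cells that meet the body have total volume $O(r^{m-1})$, and the integrands are bounded by $\gamma$.

(b) Suppose some cap $\{\lambda^ks>\alpha-D'\}$ has depth greater than $\kappa r$. For large $r$, the cap $\{\lambda^ks>\alpha+\gamma\}$ then has depth at least $\kappa r/2$, which gives the bulk case. Otherwise the caps $\{\lambda^ks>\alpha-D'\}$ are disjoint, and Lemma 3(b) gives the tail case. □

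### 3.3 Periodic sums over caps.

Fix $k\in K_+$ and drop it from $\lambda^k$, $G_k$ and $\psi^k$. Put $e=\lambda/|\lambda|$, and let $s^*$ maximize $es$ over the given translate of $r\Omega$. Define $f_H(s)=(H-e(s^*-s))^+$ on the body, and $f_H=0$ elsewhere.

Give the torus $\mathbb T=\mathbb R^m/G$ its Haar probability measure. Normalize Haar measure on $G$ so that $\int_{\mathbb R^m}=\int_{\mathbb T}\int_G$. Put
$$V_x(H)=\int_Gf_H(x+n)\,dn,\qquad V(H)=\int_{\mathbb R^m}f_H(s)\,ds.$$
Since $\psi$ is constant on cosets of $G$,
$$\mathbb E(v_b^k(S)-\alpha)^+=\frac{|\lambda|}{\operatorname{vol}(r\Omega)}\int_{\mathbb T}V_{x-b}\Big(\frac{\lambda s^*-\alpha+\psi(x)}{|\lambda|}\Big)\,dx.\tag{3}$$
So it suffices to show that $V_x$ hardly depends on $x$. No regularity of $\psi$ is needed.

Let $G^*=\{\xi:\xi n\in\mathbb Z\text{ for all }n\in G\}$, which is a discrete group. Write $\xi_\perp$ for the component of $\xi$ orthogonal to $e$, and define
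$$\Theta_k(r)=\sup_{\xi\in G^*\setminus\{0\}}\min\Big\{\frac1{|\xi|},\ r^{-\frac{m-1}{m+1}}\big(|\xi|\,|\xi_\perp|^{m-1}\big)^{-\frac2{m+1}}\Big\}.$$
The second entry is $+\infty$ if $\xi_\perp=0$. If $G=\mathbb R^m$, we put $\Theta_k=0$.

**Lemma 5** *There is a $C_\Omega\ge1$, depending only on $\Omega$, such that for all $x$,*
$$|V_x(H)-V(H)|\le C_\Omega\,\Theta_k(r)\,V(H)/H\qquad\text{if }\ \Theta_k(r)<H\le\kappa r.$$

**Proof.** We may assume $G\ne\mathbb R^m$. All constants in this proof depend only on $\Omega$.

*Rescaling.* Put $\varrho=\sqrt{H/r}$ and $s=s^*+\sqrt{rH}\,y-Hte$, with $y\in e^\perp$ and $t\in\mathbb R$. Near its support point, $\partial\Omega$ is the graph of a smooth function $p$ with $p(0)=0$, $\nabla p(0)=0$ and positive definite Hessian. In the new coordinates the body is locally $\{t\ge p_\varrho(y)\}$, where $p_\varrho(y)=\varrho^{-2}p(\varrho y)$.

For small $\kappa$ this description is valid for $t\le4$, and the sets $\{p_\varrho\le4\}$ lie well inside a fixed ball. On that ball $p_\varrho$ has uniformly bounded derivatives of each order and a uniformly positive definite Hessian. By compactness, these bounds are also uniform in $e$. For $|\eta|\le1/4$, put
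$$F_\eta(y,t)=\mathbf 1\{t\ge p_\varrho(y)-\eta\}\,(1+\eta-t)^+.$$
Then $f_H=HF_0$, $\int F_0\ge c$, and $|\int F_\eta-\int F_0|\le C|\eta|$.

*Separation of frequencies.* The rescaling maps $G^*$ to the group $\Gamma$ of vectors $(\sqrt{rH}\,\xi_\perp,-H\xi e)$. Since $H\le r$, such a vector has length at least $H|\xi|$ and at least $\sqrt{rH}\,|\xi_\perp|$. So the $m$th power of its length is at least $H^{(m+1)/2}r^{(m-1)/2}|\xi||\xi_\perp|^{m-1}$.

For each $\xi\neq0$, one of the two entries in the definition of $\Theta_k(r)$ is at most $\Theta_k(r)$. In either case the corresponding vector of $\Gamma$ has length at least
$$\ell:=(H/\Theta_k(r))^{(m+1)/(2m)}>1.$$

*Fourier decay.* Write $F_\eta(y,t)=\Phi(y,t)\,(2+\eta-|t+1|)^+$. Here $\Phi=\chi(t)\mathbf 1\{t\ge p_\varrho(y)-\eta\}$, and the smooth cutoff $\chi$ equals $1$ for $t\le2$ and $0$ for $t\ge3$.

A smooth compactly supported density on a hypersurface with nonvanishing Gaussian curvature has Fourier transform $O(|\xi|^{-(m-1)/2})$ (Stein, 1993, Chapter VIII, Theorem 1). The constant is uniform under the bounds above. Repeated use of the divergence theorem then gives $|\hat\Phi(\xi)|\le C(1+|\xi|)^{-\nu}$, where $\nu=(m+1)/2\in(1,m)$.

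The tent function of $t$ has Fourier transform $O((1+\zeta^2)^{-1})$. With $e_t$ the unit vector along the $t$-axis, we get
$$|\hat F_\eta(\xi)|\le C\int_{\mathbb R}(1+|\xi-\zeta e_t|)^{-\nu}\frac{d\zeta}{1+\zeta^2}.\tag{4}$$

We claim that for $0<\delta\le1/\ell$,
$$\sum_{\xi\in\Gamma\setminus\{0\}}|\hat F_\eta(\xi)|\,(1+\delta|\xi|)^{-m-1}\le C\big(\ell^{-m}\delta^{-(m-1)/2}+\ell^{-2}\big).\tag{5}$$
Insert (4), recall that $\Gamma$ is $\ell$-separated, and split according to $d=|\xi-\zeta e_t|$.

* For fixed $\zeta$, the terms with $\ell/2\le d\le1/\delta$ sum to at most $C\ell^{-m}\int_{|u|\le2/\delta}|u|^{-\nu}du\le C\ell^{-m}\delta^{\nu-m}$.
* For fixed $\zeta$, the terms with $d>1/\delta$ sum to at most $C\delta^\nu(\ell\delta)^{-m}$, which is the same quantity.
* If $d<\ell/2$, then $|\zeta|\ge|\xi|/2$. As $\nu>1$, integration over these $\zeta$ gives at most $C|\xi|^{-2}$. Such $\xi$ lie within $\ell/2$ of the axis, so each shell $j\ell\le|\xi|<(j+1)\ell$, $j\ge1$, contains at most $C$ of them. Their total contribution is at most $C\ell^{-2}$.

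This proves (5).

*Poisson summation.* Let $\phi$ be a smooth probability density supported in the unit ball, and let $\phi_\delta=\delta^{-m}\phi(\cdot/\delta)$. If $M$ exceeds the Lipschitz constant of $p_\varrho$ by one and $\eta=M\delta\le1/4$, then
$$F_{-\eta}*\phi_\delta\le F_0\le F_\eta*\phi_\delta.$$
Apply Poisson summation to the two outer functions. By (5),
$$|V_x(H)/V(H)-1|\le C\big(\delta+\ell^{-m}\delta^{-(m-1)/2}+\ell^{-2}\big).$$
With $\delta=\ell^{-2m/(m+1)}/(4M)$, the right-hand side is at most $C\ell^{-2m/(m+1)}=C\Theta_k(r)/H$. □

**Lemma 6** *Suppose a continuous column $w$ of positive cost is tight at $\lambda^k$. Then there is a $C_2\ge1$ such that for all $x$,*
$$|V_x(H)-V(H)|\le (C_2/r)\,V(H)/H\qquad\text{if }\ 1/r<H\le\kappa r.$$

**Proof.** As $ew\neq0$, we have $G=\mathbb Rw\oplus(G\cap e^\perp)$, and the second summand contains a lattice $L$ of rank $m-1$. An integral over a coset of $G$ is an average of integrals over cosets of $\mathbb Rw\oplus L$. So we may assume $G=\mathbb Rw\oplus L$.

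In the coordinates of Lemma 5, the lines parallel to $w$ are $t\mapsto(y+\varrho tu,t)$ for a fixed $u\in e^\perp$. For small $\kappa$, the implicit function theorem gives an entry time $\tau(y)$, solving $t=p_\varrho(y+\varrho tu)$, with uniformly bounded derivatives. The integral of $F_0$ along the line is
$$A(y)=\tfrac12\big((1-\tau(y))^+\big)^2.$$
This function has uniformly bounded support and a uniformly Lipschitz gradient, and $\int A=\int F_0\ge c$.

The ratio $V_x(H)/V(H)$ is the midpoint rule for $A$ on a translate of $L/\sqrt{rH}$, divided by $\int A$. The error of that rule is at most a constant times the squared mesh width, that is, $C/(rH)$. □

Put $E_k(r)=C_2/r$ if Lemma 6 applies to $k$, and $E_k(r)=C_\Omega\Theta_k(r)$ otherwise. With $C_3=\max\{\gamma r_0,C_1/\beta_1\}$, define the nonincreasing function
$$\varepsilon(r)=\min\Big\{\gamma,\ 3\max_{k\in K_+}|\lambda^k|E_k(r)+\frac{C_3}{r}\Big\}\quad(r>0),\qquad\varepsilon(r)=\gamma\quad(r\le0).$$

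**Proposition 1** *If $S$ is uniform on a translate of $r\Omega$, then $\pi_X(\alpha+\varepsilon(r))\le\pi_Y(\alpha)$ for all $b$ and all $\alpha\ge0$.*

**Proof.** Write $\varepsilon=\varepsilon(r)$. If $\varepsilon=\gamma$, the claim follows from $|X-Y|\le\gamma$. Otherwise $r\ge r_0$, and Lemma 4 applies. In the bulk case,
$$\pi_X(\alpha+\varepsilon)\le\pi_Y(\alpha+\varepsilon)+C_1/r\le\pi_Y(\alpha)-\varepsilon\beta_1+C_1/r\le\pi_Y(\alpha).$$

In the tail case, fix $k\in K_+$ and put $E=E_k(r)$. By (3), it suffices to prove
$$V_x(H-3E)\le V_{x'}(H)\qquad\text{for all }x,x'\text{ and all }H\le\kappa r.$$
The left side vanishes if $H\le3E$. Otherwise $H'=H-2E>E$. The function $V$ is convex with $V(0)=0$, so $V(H)/H$ is nondecreasing. Lemma 5 or Lemma 6 now gives
$$V_x(H-3E)\le V_x(H')\le(H'+E)\frac{V(H')}{H'}\le(H-E)\frac{V(H)}H\le V_{x'}(H).\qquad\square$$

### 3.4 An error bound that is uniform in the risk measure.

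For a rotund vector $\omega=\mu+RU$, define
$$r_\beta=\min_{k\in K_+}\frac{\mathrm{VaR}_\beta[R\lambda^kU]-\gamma}{\max_{u\in\Omega}\lambda^ku}.$$
This radius is nonincreasing in $\beta$. If $R$ is unbounded, it tends to infinity as $\beta\downarrow0$.

**Theorem 1** *Let $\omega=\mu+RU$ be rotund and let Assumption 1 hold. Then for every $\beta\in(0,1)$,*
$$\|Q_\beta-\tilde Q_\beta\|_\infty\le\min\Big\{\varepsilon(r_\beta),\ \tfrac1\beta\,\mathbb E\big[\min\{\gamma,C_3/R\}\big]\Big\}.\tag{6}$$
*For every $\beta_0\in(0,1)$,*
$$\sup_{\rho\in\mathcal R}\|Q_\rho-\tilde Q_\rho\|_\infty\le\max\Big\{\varepsilon(r_{\beta_0}),\ \tfrac1{\beta_0}\,\mathbb E\big[\min\{\gamma,C_3/R\}\big]\Big\}.\tag{7}$$
*The bound (7) remains valid if an arbitrary independent integrable vector is added to $\omega$. Finally,*
$$\lim_{r\to\infty}\varepsilon(r)\le3C_\Omega\,g.$$

**Proof.** Fix $z$, and take $S=\omega-z$, $b=z-a$ and $\alpha=\mathrm{VaR}_\beta[Y]\ge0$. Since $Y\ge\lambda^kS$,
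$$\alpha\ge\lambda^k(\mu-z)+\mathrm{VaR}_\beta[R\lambda^kU],\qquad k\in K_+.\tag{8}$$
On the event $\{R\le r_\beta\}$ we therefore have $\lambda^kS\le\alpha-\gamma$ for all $k\in K_+$. By Lemma 3(a), $X\le\alpha$ there. On $\{R>r_\beta\}$ we apply Proposition 1 conditionally on $R$. Together these give $\pi_X(\alpha+\varepsilon(r_\beta))\le\pi_Y(\alpha)$, and (1) yields
$$\mathrm{CVaR}_\beta[X]\le\alpha+\varepsilon(r_\beta)+\pi_Y(\alpha)/\beta=\mathrm{CVaR}_\beta[Y]+\varepsilon(r_\beta).$$

Likewise, Lemma 4(a) and $|X-Y|\le\gamma$ give $\pi_X(\alpha)\le\pi_Y(\alpha)+\mathbb E[\min\{\gamma,C_3/R\}]$. This yields the second bound in (6). As the order of $X$ and $Y$ is arbitrary, (6) is proved.

Use the first bound for $\beta\le\beta_0$ and the second for $\beta>\beta_0$. Then (7) follows from Lemma 1. If $\delta$ is the right side of (7), then $\pi_X(\cdot+\delta)\le\pi_Y$ for every location $\mu$. This inequality survives averaging over $\mu$, which proves the claim about an added independent vector.

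It remains to show that $\lim_r\Theta_k(r)\le g_k/|\lambda^k|$. A nonzero $\xi=t\lambda^k$ lies in $G_k^*$ only if $t\lambda^kG_k\subset\mathbb Z$. This is impossible if $g_k=0$, and otherwise it forces $1/|\xi|\le g_k/|\lambda^k|$. Among the other frequencies, those with $|\xi|>M$ contribute at most $1/M$. Those with $|\xi|\le M$ are finite in number and have $\xi_\perp\ne0$, so their contributions tend to zero. Now let $M\to\infty$. □

To obtain rates, call $q>0$ *Diophantine* if for every $\iota>0$ there is a $c>0$ with
$$|\xi|\,|\xi_\perp|^{m-1}\ge c|\xi|^{-\iota}\qquad\text{for all }k\in K_+\text{ and }\xi\in G_k^*\setminus\{0\}.\tag{9}$$

**Lemma 7** *For fixed $W$, Lebesgue-almost every $q>0$ is Diophantine. Every Diophantine $q$ has $g=0$.*

**Proof.** Each vertex equals $q_BB^{-1}$ for one of finitely many bases $B$, whose columns are then tight. For $\xi\in G_k^*$ the vector $n=\xi B$ is integer. Moreover $|n|$ is comparable to $|\xi|$, and $\operatorname{dist}(n,\mathbb Rq_B)$ is comparable to $|\xi_\perp|$.

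The directions $q_B$ with $|n|\operatorname{dist}(n,\mathbb Rq_B)^{m-1}\le|n|^{-\iota}$ have spherical measure $O(|n|^{-m-\iota})$. This is summable over $n\in\mathbb Z^m\setminus\{0\}$. Since rational directions form a null set, the Borel–Cantelli lemma gives (9) almost everywhere. If $g_k>0$, then $\xi=\lambda^k/g_k$ violates (9). □

**Corollary 1** *Suppose that either*

*(C) every nonzero dual vertex has a tight continuous column of positive cost, and $\theta=1$; or*

*(D) $q$ is Diophantine, and $0<\theta<(m-1)/(m+1)$.*

*Then $\varepsilon(r)\le Cr^{-\theta}$ for $r>0$. If $\omega=\mu+\sigma RU$ is rotund, with the law of $R$ fixed and $\mathbb E[1/R]<\infty$, then*
$$\sup_{\rho\in\mathcal R}\|Q_\rho-\tilde Q_\rho\|_\infty\le C\sigma^{-\theta}.$$
*If $\omega$ is normal with covariance $\sigma^2\Sigma$, for a fixed positive definite $\Sigma$, then for all $\beta\in(0,1)$,*
$$\|Q_\beta-\tilde Q_\beta\|_\infty\le C\big(\sigma\sqrt{\log(2/\beta)}\big)^{-\theta}.$$

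**Proof.** In case (C) the first claim holds by definition. In case (D), bound $\Theta_k(r)$ using (9) for $|\xi|\le r$, and using $1/|\xi|$ for $|\xi|>r$.

For $\beta_0<\min_{k\in K_+}\mathbb P\{\lambda^kU>0\}$ we have $r_{\beta_0}\ge c\sigma-C$. As the error never exceeds $\gamma$, (7) gives the second claim.

For a normal vector, $\Omega$ is an ellipsoid and $R^2$ is chi-squared with $m+2$ degrees of freedom, so $\mathbb E[1/R]<\infty$. Also $r_\beta\ge c\sigma\sqrt{\log(2/\beta)}-C$ for $\beta\le1/4$. Now apply (6). □

## 4 Models with a normally distributed right-hand side.

A normal vector stays spread out in the directions orthogonal to $\lambda^k$, however large $\lambda^k\omega$ is. This allows a better rate in case (D). In this section $q$ is Diophantine and $\Sigma$ is a fixed positive definite matrix. We take $\theta=1$ if $m\ge3$, and any $\theta\in(0,1)$ if $m=2$.

**Lemma 8** *There is a $C_4$ such that the following holds for all large $\sigma$. If $S$ is normal with mean $s_0$ and covariance $\sigma^2\Sigma$, then for all $b$ and $k\in K_+$,*
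$$\mathbb P\{X^k>t+C_4\sigma^{-\theta}\}\le(1+\sigma^{-2})\,\mathbb P\{Y^k>t\},\qquad t\ge\lambda^ks_0+\gamma.$$

**Proof.** Drop the index $k$. We compare $v_b^k(S)$ and $v_{b'}^k(S)$ for arbitrary $b,b'$, so we may take $s_0=0$. Property (9) is preserved by linear changes of coordinates, so we may take $\Sigma=I$. Write $S=xe+S_\perp$, where $x$ has the centered normal density $f$ of variance $\sigma^2$ and is independent of $S_\perp$.

Put $\delta=\sigma^{-\theta}$. Let $u$ be independent of $S$, with a fixed smooth density $\phi$ supported in $[0,1]$. The nonconstant Fourier coefficients of the law of $S_\perp\pm\delta ue$ on $\mathbb T$ have absolute sum
$$\eta=\sum_{\xi\in G^*\setminus\{0\}}\exp(-2\pi^2\sigma^2|\xi_\perp|^2)\,|\hat\phi(\delta\,\xi e)|.$$
So this law has a density between $1-\eta$ and $1+\eta$.

Choose $\theta'\in(\theta,m-1)$. For $|\xi|\le\sigma^{\theta'}$, property (9) bounds $\sigma|\xi_\perp|$ below by a positive power of $\sigma$. For $|\xi|>\sigma^{\theta'}$, the summand is at most $C_A(\delta|\xi|)^{-A}$ for every $A>0$. Hence $\eta$ decays faster than any power of $\sigma$.

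Let $X_*=|\lambda|x+\psi(\bar x)$, with $\bar x$ uniform on $\mathbb T$ and independent of $x$. Shifting the integration variable gives, for either sign,
$$\mathbb P\{v_b^k(S)>t\}=\mathbb E\int f(x\pm\delta u)\,\mathbf 1\big\{|\lambda|(x\pm\delta u)+\psi(xe\pm\delta ue+S_\perp+b)>t\big\}\,dx.$$

With the plus sign, enlarge the event to $\{|\lambda|x+\psi(\cdots)>t-|\lambda|\delta\}$. If $t\ge\gamma+|\lambda|\delta$, then $x\ge0$ on this event, and so $f(x+\delta u)\le f(x)$.

With the minus sign, shrink the event to $\{|\lambda|x+\psi(\cdots)>t+|\lambda|\delta\}$. If $t\ge\gamma$, then $x\ge\delta$ on this event, and so $f(x-\delta u)\ge f(x)$.

For $t\ge\gamma$ we conclude that
$$\mathbb P\{v_b^k(S)>t+2|\lambda|\delta\}\le(1+\eta)\,\mathbb P\{X_*>t+|\lambda|\delta\}\le\frac{1+\eta}{1-\eta}\,\mathbb P\{v_{b'}^k(S)>t\}.\qquad\square$$

**Theorem 2** *Let $q>0$ be Diophantine, as almost every $q>0$ is. Let $\omega$ be the sum of a normal vector with covariance $\sigma^2\Sigma$ and an arbitrary independent integrable vector. Then*
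$$\sup_{\rho\in\mathcal R}\|Q_\rho-\tilde Q_\rho\|_\infty\le C\sigma^{-\theta},$$
*where $\theta=1$ if $m\ge3$, and $\theta\in(0,1)$ is arbitrary if $m=2$. The constant depends only on $W,q,\Sigma,\theta$.*

**Proof.** As in Theorem 1, it suffices to treat $\mathrm{CVaR}_\beta$ and a normal $\omega$ with arbitrary mean $\mu$. We may assume that $\sigma$ is large. For $\beta\ge1/4$, the second bound in (6) is $O(1/\sigma)$.

Let $\beta<1/4$. Take $S=\omega-z$, $b=z-a$, $\alpha=\mathrm{VaR}_\beta[Y]$, $d=C_4\sigma^{-\theta}$ and $\alpha'=\alpha+d$. Write $\omega=\mu+RU$. Then $r_\beta\ge c\sigma\ge r_0$, and $\alpha\ge\lambda^k(\mu-z)+\gamma$ for $k\in K_+$ by (8). We claim that
$$\pi_X(\alpha')-\pi_Y(\alpha')-\sum_{k\in K_+}\big(\pi_{X^k}(\alpha')-\pi_{Y^k}(\alpha')\big)\le C\beta/\sigma.\tag{10}$$
Condition on $R$. The left side vanishes if $R\le r_\beta$, by Lemma 3(a). It also vanishes in the tail case of Lemma 4 at level $\alpha$. In the remaining case it is at most $C/R\le C/\sigma$ by Lemma 4(a), while $\mathbb P\{Y>\alpha\mid R\}\ge\beta_1$. That case therefore has probability at most $\beta/\beta_1$, and (10) follows.

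Next, $\mathbb P\{\lambda^kS>\alpha\}\le\mathbb P\{Y^k>\alpha\}\le\beta$. The mean excess of a normal variable over a level above its mean is at most its standard deviation. Hence
$$\pi_{Y^k}(\alpha)\le\gamma\beta+\mathbb E(\lambda^kS-\alpha)^+\le C\sigma\beta.$$
Integrating Lemma 8 over $t\ge\alpha$ gives
$$\pi_{X^k}(\alpha')\le(1+\sigma^{-2})\pi_{Y^k}(\alpha)\le\pi_{Y^k}(\alpha')+d\beta+C\beta/\sigma.$$

Combined with (10), this yields $\pi_X(\alpha')\le\pi_Y(\alpha)+C\beta\sigma^{-\theta}$. By (1), $\mathrm{CVaR}_\beta[X]\le\mathrm{CVaR}_\beta[Y]+C\sigma^{-\theta}$. □

## 5 Asymptotic behavior of the best convex approximation.

Let $\operatorname{nc}(Q)$ be the infimum of $\|Q-h\|_\infty$ over all convex $h:\mathbb R^m\to\mathbb R$. We now bound this quantity from below. Assumption 1 is not imposed in this section.

### 5.1 Necessity of a vanishing cost span.

Fix $k\in K_+$, drop it from $\lambda^k,G_k,\psi^k$, and put $X_b=\lambda\omega+\psi(\omega+b)$.

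**Lemma 9** *For all $b,b'$, we have $\mathrm{CVaR}_\beta[X_b]-\mathrm{CVaR}_\beta[X_{b'}]\le2\operatorname{nc}(Q_\beta)$.*

**Proof.** Take $n\in G\cap\operatorname{int}\Lambda^k$. By Lemma 2(b), $v(s+jn)-j\lambda n\to\lambda s+\psi(s)$ as $j\to\infty$. The terms lie between $\lambda s$ and $v_{LP}(s)+\gamma$. Since CVaR is continuous on $L^1$, dominated convergence gives
$$Q_\beta(-b-jn)-j\lambda n\ \to\ \lambda b+\mathrm{CVaR}_\beta[X_b].\tag{11}$$

The function $Q_\beta$ satisfies Jensen's inequality for finite convex combinations, up to an error $2\operatorname{nc}(Q_\beta)$. By (11), so does the $G$-periodic function $b\mapsto\mathrm{CVaR}_\beta[X_b]$. Finally, $b$ is a convex combination of points of $b'+G$. □

**Proposition 2** *Suppose $g>0$.*

*(a) If $\omega$ is centered normal with covariance $\sigma^2\Sigma$, with $\Sigma$ positive definite, then $\liminf_{\sigma\to\infty}\sup_\beta\operatorname{nc}(Q_\beta)>0$.*

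*(b) For some symmetric Laplace vector $\omega$, we have $\limsup_{\beta\downarrow0}\operatorname{nc}(Q_\beta)>0$.*

**Proof.** Take $k$ with $g_k=g$. Then $\chi(x)=\exp(2\pi i\lambda x/g)$ is a nontrivial character of $\mathbb T$. Consider the entire function
$$M(\zeta)=\int_{\mathbb T}\exp(\zeta\psi(x))\,\chi(x)\,dx.$$
Suppose $M\equiv0$. Then the image of the complex measure $\chi(x)\,dx$ under $\psi$ has bounded support and zero moments, so it vanishes. Hence $\int_{\{\psi<\eta\}}\chi=0$ for all $\eta>0$. But by Lemma 2(a), the set $\{\psi<\eta\}$ has positive measure, and $\operatorname{Re}\chi>1/2$ on it for small $\eta$. This contradiction lets us fix $h>0$ such that $M(\zeta)\ne0$ at $\zeta=h+2\pi i/g$.

Let $f$ be the density of $Z=\lambda\omega$. In case (a), put $\alpha=h\operatorname{Var}Z$ and let $\sigma\to\infty$. In case (b), take $\omega=\sqrt{2A}\,\omega_0/(h|\lambda|)$, where $A$ is standard exponential and $\omega_0$ is an independent standard normal vector. Then $f(t)=\frac h2\exp(-h|t|)$, and we let $\alpha\to\infty$. In both cases, eventually,
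$$f(\alpha+t)/f(\alpha)\le\exp(-ht)\qquad\text{for }t\ge-\gamma,$$
and the left side converges pointwise to the right side.

Substitute $x=\omega+b$ and use dominated convergence:
$$\frac1{f(\alpha)}\Big|\int_{\mathbb T}\pi_{X_b}(\alpha)\chi(b)\,db\Big|\ \to\ \Big|\int_{\mathbb T}\chi(x)\int_{\mathbb R}(t+\psi(x))^+\exp(-\zeta t)\,dt\,dx\Big|=\frac{|M(\zeta)|}{|\zeta|^2}>0.$$
Since $\int_{\mathbb T}\chi=0$, there are eventually $b,b'$ with $\pi_{X_b}(\alpha)-\pi_{X_{b'}}(\alpha)\ge cf(\alpha)$. On the other hand,
$$\pi_{X_b}(\alpha)-\pi_{X_b}(\alpha+\eta)\le\eta\,\mathbb P\{Z>\alpha-\gamma\}\le C\eta f(\alpha).$$
So for a fixed small $\eta>0$ we have $\pi_{X_b}(\alpha+\eta)>\pi_{X_{b'}}(\alpha)$.

Put $\beta=\mathbb P\{X_b>\alpha+\eta\}$. Then $0<\beta\le\mathbb P\{Z>\alpha-\gamma\}\to0$, and by (1),
$$\mathrm{CVaR}_\beta[X_b]=\alpha+\eta+\pi_{X_b}(\alpha+\eta)/\beta>\eta+\mathrm{CVaR}_\beta[X_{b'}].$$
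Lemma 9 gives $\operatorname{nc}(Q_\beta)\ge\eta/2$. □

**Theorem 3** *Under (i)–(iii), the following statements are equivalent.*

*(a) $g=0$.*

*(b) For every rotund $\omega$ with unbounded support, $\|Q_\beta-\tilde Q_\beta\|_\infty\to0$ as $\beta\downarrow0$.*

*(c) For every rotund $\omega$ with unbounded support, $\operatorname{nc}(Q_\beta)\to0$ as $\beta\downarrow0$.*

*(d) For every rotund $\omega_0$ and $\omega=\sigma\omega_0$, $\sup_{\rho\in\mathcal R}\|Q_\rho-\tilde Q_\rho\|_\infty\to0$ as $\sigma\to\infty$.*

*(e) For standard normal $\omega_0$ and $\omega=\sigma\omega_0$, $\sup_\beta\operatorname{nc}(Q_\beta)\to0$ as $\sigma\to\infty$.*

**Proof.** If $g=0$, then Assumption 1 holds and $\varepsilon(r)\to0$ by Theorem 1. So (6) gives (b). For (d), apply (7) with $\beta_0<\min_{k\in K_+}\mathbb P\{\lambda^kU>0\}$. Then $r_{\beta_0}\to\infty$, and the second term tends to zero by dominated convergence.

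Since $\tilde Q_\beta$ is convex, (b) implies (c) and (d) implies (e). By Proposition 2, each of (c) and (e) implies (a). □

### 5.2 Sharpness of the exponents.

Let $W=[I,-I,I,-I]$. The first two blocks are integer, with costs $q_i^\pm>0$. The last two are continuous, with costs $\hat q_i^\pm>0$. Then $P$ is a box, and we use the vertex with $\lambda_i=\min\{q_i^+,\hat q_i^+\}$.

At this vertex $\psi(s)=\sum_i\psi_i(s_i)$. If $\hat q_i^+\le q_i^+$, then $\psi_i=0$. Otherwise, with $\{t\}$ the fractional part,
$$\psi_i(t)=\min\big\{(\hat q_i^+-q_i^+)\{t\},\ (\hat q_i^-+q_i^+)(1-\{t\})\big\}.$$
This function is Lipschitz and decreases linearly away from its unique maximizer modulo $1$.

**Proposition 3** *Consider this model, and put $\theta^*=(m-1)/(m+1)$.*

*(a) Let $q_i^+<\hat q_i^+$ for all $i$, which defines an open set of cost vectors. If $\omega$ is uniform on the centered ball of large radius $r$, then $\sup_\beta\operatorname{nc}(Q_\beta)\ge cr^{-\theta^*}$. If $\omega$ is standard normal, then $\operatorname{nc}(Q_\beta)\ge c(\log(1/\beta))^{-\theta^*/2}$ for small $\beta$.*

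*(b) Let $\hat q_1^\pm<q_1^\pm$ and $q_2^+<\hat q_2^+$. Then the model is of type (C), and $\sup_\beta\operatorname{nc}(Q_\beta)\ge c/r$ if $\omega$ is uniform on the centered ball of large radius $r$.*

**Proof.** For the ball, $\mathrm{CVaR}_\beta[X_b]$ converges as $\beta\downarrow0$ to
$$N_r(b)=\max_{|u|\le r}\{\lambda u+\psi(u+b)\}.$$
The maximum of $N_r$ is $r|\lambda|+\max\psi$. Suppose $N_r(b)$ is within $\eta\le1$ of this maximum. Then some $u$ in the cap of depth $\eta/|\lambda|$ has $u+b$ within $C\eta$ of a maximizer of $\psi$.

In case (a), such $b$ occupy a fraction at most $C\eta(r\eta)^{(m-1)/2}$ of $\mathbb R^m/\mathbb Z^m$. This is less than one for $\eta=cr^{-\theta^*}$. In case (b), their second coordinates occupy a fraction at most $C\sqrt{r\eta}$ of $\mathbb R/\mathbb Z$. This is less than one for $\eta=c/r$. Lemma 9 gives both claims for the ball.

For the normal distribution, put $r=\sqrt{2\log(1/\beta)}$ and $r^\pm=r\pm A(\log r)/r$, with $A$ a large constant. Then $\mathbb E[(|\lambda||\omega|+\gamma)\mathbf 1\{|\omega|>r^+\}]\le\beta/r$. Taking $\alpha=N_{r^+}(b')$ in (1), we find a $b'$ with
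$$\mathrm{CVaR}_\beta[X_{b'}]\le r^+|\lambda|+\max\psi-cr^{-\theta^*}+1/r.$$

The ball of radius $1/r$ around $r^-\lambda/|\lambda|$ has probability greater than $\beta$. Choose $b$ such that $\psi(\cdot+b)$ is maximal at its center. Then
$$\mathrm{CVaR}_\beta[X_b]\ge r^-|\lambda|+\max\psi-C/r.$$
Since $\theta^*<1$, Lemma 9 completes the proof. □

**Remark 1** Some condition on the shape of the distribution is needed. In case (a), let $\omega$ be uniform on the cube $[-r,r]^m$ with $r\ge1$. The analogue of $N_r(b)$ is
$$\sum_i\Big(\lambda_ir+\max_{0\le t\le1}\{\psi_i(r+b_i-t)-\lambda_it\}\Big).$$
Its oscillation in $b$ is positive and independent of $r$. So even if $g=0$, small total variations alone do not make the error small uniformly in $\beta$.

**Remark 2** The choice of approximation also matters. For $q>0$, van Beesten (2017) replaces each $\psi^k$ by its mean $\Gamma^k$. For a fixed normal $\omega$, the resulting error has lower limit at least $\sup\psi^k-\Gamma^k$ as $\beta\downarrow0$.

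To see this, put $Z=\lambda^k\omega$. Averaging over $b$ shows that for all $t$ and $\eta>0$, some $b$ satisfies $\mathbb P\{X_b>t+\sup\psi^k-\eta\}\ge c_\eta\mathbb P\{Z>t\}$, with $c_\eta>0$. Take $t=\mathrm{VaR}_{2\beta/c_\eta}[Z]$, so that $\mathrm{CVaR}_\beta[X_b]\ge t+\sup\psi^k-\eta$. For normal $Z$ we have $t-\mathrm{CVaR}_\beta[Z]\to0$. Now compare (11) with the corresponding limit $\lambda^kb+\mathrm{CVaR}_\beta[Z]+\Gamma^k$ for the approximation.

## 6 Discussion.

For rotund distributions, the cost span decides whether a mixed-integer recourse model can be convexified at all levels of risk aversion at once. If $g=0$, the outcomes near any high cost level are spread over all rounding patterns. The averaging that restores convexity then survives arbitrarily far into the tail. If $g>0$, the cost level reveals part of the rounding pattern, and a suitable CVaR detects it.

Both cases occur with rational data. Condition (C) gives $g=0$ without any irrationality. For positive rational costs in general, Theorem 1 bounds the limiting error by $3C_\Omega g$, whatever the integrality gap. Simple integer recourse with free disposal has $g>0$, so Proposition 2 applies to it.

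Our results have three main limitations. The constants are not explicit, so the bounds are not yet numerical certificates. Evaluating $\tilde Q_\rho$ requires the corner relaxations $\psi^k$, and we make no claim about its complexity. The lower bounds concern all tender vectors $z\in\mathbb R^m$, and a particular first-stage feasible set may avoid the obstruction. It also remains open which distributions beyond the rotund ones admit an analogue of Theorem 3, and whether $\theta=1$ is attainable in Theorem 2 for $m=2$.
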